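# How much confluence does the mixed-step algorithm need? Sharp rates for degenerate diffusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mixed-step algorithm of Pagès and Panloup computes the invariant distribution of a diffusion at rate $N^{-1/3}$ in the number $N$ of steps, or $N^{-2/5}$ after extrapolation, provided a Poisson equation has a sufficiently smooth solution. We determine the optimal rate when this hypothesis is replaced by exponential confluence of the trajectories in $L^p$. We assume smooth coefficients with bounded derivatives, a bounded diffusion coefficient, a dissipative drift and smooth test functions of polynomial growth. The steps decrease polynomially and are constant between sampling times. No ellipticity or bracket condition is required.

Extrapolated Euler schemes then attain the rate $N^{-p/(2p+2)}$, and planar examples show that no fixed extrapolation weights give a better exponent over this class. Thus $N^{-1/3}$ corresponds exactly to $p=2$, and $N^{-2/5}$ to $p=4$. The barrier belongs to the Euler scheme: for a splitting scheme made of exact flows, confluence for a single $p>0$ gives bias expansions of every order.

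*Keywords:* ergodic diffusion; asymptotic confluence; Euler scheme; Poisson equation; Richardson-Romberg extrapolation; Central Limit Theorem.

*AMS classification:* 60J60, 65C30, 60F05, 35H10.

## 1 Introduction

Since the work of Lamberton and Pagès [13], Euler schemes with decreasing step have been a standard way to compute the invariant distribution $\nu$ of an $\mathbb R^d$-valued diffusion
$$dX_t=b(X_t)\,dt+\sigma(X_t)\,dW_t,\tag{1.1}$$
where $W$ is a $q$-dimensional Brownian motion. The mixed-step algorithm of Pagès and Panloup [17] records the scheme $\xi$ only at the multiples of a period $T>0$, and estimates $\nu(f)$ by $\frac1n\sum_{k<n}f(\xi_{kT})$. After $N$ steps its error is of order $N^{-1/3}$. A Richardson-Romberg extrapolation reduces it to $N^{-2/5}$.

These rates rest on the smoothness of the solution of the discrete Poisson equation
$$g-P_Tg=f-\nu(f),\tag{1.2}$$
where $(P_t)$ is the semigroup of (1.1). For instance, [17, Theorem 3.1] requires four derivatives, and five to identify the bias. For degenerate diffusions, [17, Section 7] obtains smoothness from asymptotic confluence. We use confluence in the following form, for $p>0$.

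$(\mathbf{AC}_p)$: there exist $C,c>0$ such that $\mathbb E|X_t^x-X_t^y|^p\le Ce^{-ct}|x-y|^p$ for all $x,y,t$.

For $p\ge2$, Itô's formula shows that this follows from
$$\langle x-y,b(x)-b(y)\rangle+\tfrac{p-1}2\|\sigma(x)-\sigma(y)\|^2\le-c|x-y|^2 .$$
The case $p=2$ is the usual mean-square contraction. Let $p^*$ be the supremum of the exponents for which $(\mathbf{AC}_p)$ holds. Even with smooth data, $g$ may have only $p^*$ derivatives (Remark 3.2). So mean-square contraction does not provide the hypothesis of [17], and one may ask which rates it does provide.

Our first aim is a lower bound. For every $p^*\in(0,\infty)$ we construct a planar diffusion for which the algorithm has a bias of exact order $p^*/2$ in the step $h$. Heuristically, the Euler scheme makes errors of size $\sqrt h$ in a direction that the diffusion does not explore, and the flow magnifies them to unit size with probability about $h^{p^*/2}$.

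Our second aim is to prove that nothing worse can happen. Under the smoothness and stability assumption $(\mathbf H)$ below, the bias has an expansion up to every order less than $p^*/2$. In particular, mean-square contraction gives weak order one. The proof rests on a regularity property valid without non-degeneracy: after a positive time, derivatives along the noise fields and their brackets cost an arbitrarily small fraction of an ordinary derivative. Each order of the Euler expansion then consumes two derivatives of $g$, up to an arbitrarily small loss. For a splitting scheme only that small loss remains.

Expansions of the stationary bias go back to Talay and Tubaro [21]. The results of order one or higher that we know of for general multiplicative noise assume ellipticity or hypoellipticity [15, 19, 21], smooth solutions of Poisson equations [13, 14, 17, 18], or decay of the derivatives of the semigroup up to order four [4]. Coupling arguments under mean-square contraction, as in [1], allow degeneracy but are limited by the strong order $1/2$.

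Several ingredients are borrowed. Kusuoka and Stroock [12] proved gradient bounds along the noise under a finite generation condition on the brackets, and Kusuoka [11] applied them to approximation schemes. We remove that condition, at the price of the small loss above, by a lifting argument in the spirit of Rothschild and Stein [20]. Our splitting scheme is a simple relative of [16]. That an Euler scheme can leave an invariant curve by $\sqrt h$ was observed by Davie [5, Section 11]. The counterexample of [17, Section 3.5], which has multiplicative noise transverse to an invariant circle, suggested our construction. Power tails governed by a moment exponent are classical [2, 8].

Section 2 fixes the framework and Section 3 states the results. Sections 4 and 5 prove the expansion, Section 6 treats the example, and Section 7 deals with the Poisson equation.

## 2 Background and notations

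### 2.1 Notations

▷ $C$ and $c$ are positive constants which may change from line to line, and $\|\cdot\|_l$ is the $L^l(\mathbb P)$-norm. The space $\mathcal C^\infty_{\rm pol}$ consists of the smooth functions whose derivatives of every order $\ge0$ have polynomial growth. We write $O_{\rm pol}(\alpha)$ for a function bounded by $C(1+|x|)^C\alpha$.

▷ The columns of $\sigma$ are $V_1,\dots,V_q$, and $V_0=b-\frac12\sum_{i\ge1}DV_i\,V_i$. Vector fields are identified with first-order operators, so the generator is $V_0+\frac12\sum_{i\ge1}V_i^2$. The flow of a field $V$ is denoted by $\exp(tV)$.

▷ $\mathcal N$ is the smallest family of fields which contains $V_1,\dots,V_q$ and is stable under $Z\mapsto[V_i,Z]$ for $0\le i\le q$. Nothing is assumed about its span.

### 2.2 Assumptions and schemes

We work under the following assumption.

$(\mathbf H)$: $b$ and $\sigma$ are smooth, their derivatives of every order $\ge1$ are bounded, $\sigma$ is bounded, and $\langle x,b(x)\rangle\le C-c|x|^2$.

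Then $\sup_t\|X_t^x\|_l\le C_l(1+|x|)$. The flow is smooth, and on bounded time intervals its derivatives have moments bounded uniformly in $x$ [10].

Interpolating $(\mathbf{AC}_p)$ with the bound $\|X^x_t-X^y_t\|_l\le e^{C_lt}|x-y|$ shows that the set of admissible exponents is open. Hence $(\mathbf{AC}_p)$ holds if and only if $p<p^*$. If $p^*>0$, then $P_T$ has a unique invariant distribution $\nu$, which has all moments.

We consider two schemes, defined by one step of length $h$:
$$\text{(E)}\quad x\mapsto x+hb(x)+\sigma(x)\Delta W,\qquad\qquad\text{(S)}\quad x\mapsto\exp\Big(\sum_{i=1}^q\Delta W^iV_i\Big)\exp(hV_0)\,x .$$
We set $\kappa=1$ for the Euler scheme (E) and $\kappa=0$ for the splitting scheme (S). When $T/h$ is an integer, $\bar P^h$ denotes the transition operator of the scheme over a whole period $T$.

Fix $\beta>0$ and set $h_k=T/\lceil(k+1)^\beta\rceil$. For an integer $r\ge1$, let $\xi^{(r)}$ be the scheme which has step $h_k/r$ on $[kT,(k+1)T]$. All these schemes start from a fixed point and are driven by $W$. Given real weights $w_1,\dots,w_R$ with sum $1$, define
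$$\bar\mu_n^w(f)=\sum_{r=1}^R\frac{w_r}n\sum_{k<n}f(\xi^{(r)}_{kT}),\qquad w(a)=\sum_{r=1}^Rw_rr^{-a},\qquad H_n(a)=\frac1n\sum_{k<n}h_k^a .\tag{2.3}$$
The number of steps is $N\asymp n^{1+\beta}$. In the notation of [17], the step exponent is $\rho=\beta/(1+\beta)$.

The *standard weights* of depth $R$ are those with $w(1)=\dots=w(R-1)=0$. For $R=1$ and $R=2$ they give the two marginal estimators of [17].

### 2.3 Convergence results

**PROPOSITION 2.1.** *Assume $(\mathbf H)$ and $p^*>0$. Let $\xi=\xi^{(r)}$ be built from either scheme, and let $X$ be the stationary solution driven by $W$.*

*(i) The moments of $\xi$ are bounded over all grid times. For small $h$, the scheme with constant step $h$ has invariant distributions, and their moments are bounded uniformly in $h$.*

*(ii) For $0<p<p^*$ and every grid time $t\in[kT,(k+1)T]$,*
$$\mathbb E|\xi_t-X_t|^p\le Ch_k^{p/2}.\tag{2.4}$$

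*Proof.* (i) A step has the form $x'+\eta$, where $x'$ is $x+hb(x)$ or $\exp(hV_0)x$. For small $h$ we have $|x'|^2\le(1-ch)|x|^2+Ch$, $|\mathbb E\eta|\le Ch$ and $\|\eta\|_l\le C_l\sqrt h$. Therefore
$$\mathbb E|x'+\eta|^{2l}\le(1-c_lh)|x|^{2l}+C_lh .$$
This gives the moment bounds, and existence by the Krylov-Bogolyubov argument.

(ii) Over one period, the $L^l$-error of (E) is $O_{\rm pol}(\sqrt h)$ [9]. A step of (S) differs from a step of (E) by a term which is $O_{\rm pol}(h)$ in $L^l$ and has mean $O_{\rm pol}(h^{3/2})$. By the Burkholder and Gronwall inequalities, (S) satisfies the same bound.

Let $X^{[i]}$ be the solution started from $\xi_{iT}$ at time $iT$. Write
$$\xi_t-X_t=(\xi_t-X_t^{[k]})+\sum_{i=1}^k(X_t^{[i]}-X_t^{[i-1]})+(X_t^{[0]}-X_t).$$
By (i) and $(\mathbf{AC}_p)$, the $p$-th moments of these terms are at most $Ch_k^{p/2}$, $Ce^{-c(k-i)}h_{i-1}^{p/2}$ and $Ce^{-ck}$. Since $h_k$ decreases polynomially, we conclude by Minkowski's inequality if $p\ge1$ and by subadditivity if $p<1$. ∎

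## 3 Main results

### 3.1 Expansion of the error

**THEOREM 3.1.** *Assume $(\mathbf H)$ and $p^*>0$, and let $f\in\mathcal C^\infty_{\rm pol}$. Let $0<a<p^*/2$ for the scheme (E), or let $a>0$ be arbitrary for the scheme (S). There are constants $c_j(f)$, depending on the scheme but not on $a$, $\beta$ or the weights, with the following properties.*

*(i) As $n\to\infty$,*
$$\bar\mu_n^w(f)-\nu(f)=\frac{M_n}n+\sum_{1\le j<a}c_j(f)\,w(j)H_n(j)+O_{L^2}(H_n(a))+o_{L^2}(n^{-1/2}).\tag{3.5}$$
*Here $M_n=\sum_{k<n}\big(g(X_{(k+1)T})-P_Tg(X_{kT})\big)$, with $X$ stationary and $g=\sum_{k\ge0}P_{kT}(f-\nu(f))$. Moreover,*
$$\sqrt{T/n}\,M_n\Longrightarrow\mathcal N(0;\hat\sigma_T^2),\qquad\hat\sigma_T^2=T\,\nu\big(g^2-(P_Tg)^2\big).$$

*(ii) If $\nu_h$ is an invariant distribution of the scheme with constant step $h$, then, as $h\to0$ with $T/h$ an integer,*
$$\nu_h(f)=\nu(f)+\sum_{1\le j<a}c_j(f)h^j+O(h^a).\tag{3.6}$$

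**REMARK 3.1.** Take the standard weights of depth $R$ and $\beta=1/(2R)$, so that $H_n(R)\sim2T^Rn^{-1/2}$. If some $a>R$ is admissible, (3.5) gives
$$\sqrt{nT}\,\big(\bar\mu_n^w(f)-\nu(f)\big)\Longrightarrow\mathcal N\big(2T^{R+1/2}w(R)c_R(f);\ \hat\sigma_T^2\big).$$
The rate is $N^{-R/(2R+1)}$, and the variance is that of [17, Theorem 3.1]. Under $(\mathbf H)$, this holds for (E) as soon as $(\mathbf{AC}_{2R})$ does. For (S) it holds at every depth as soon as $p^*>0$.

### 3.2 A matching example

Fix $a>0$ and set $\lambda=a-\frac12$. Let $\vartheta$ be smooth and bounded with bounded derivatives, such that $0\le\vartheta'\le1$ and $\vartheta(u)=u$ on $[-1,1]$. Set $\Psi(y)=e^{-y^2}$ and
$$\begin{aligned}dY_t&=-Y_t\,dt+dW^1_t,\\ dU_t&=\big(-U_t+(1-\lambda)\vartheta(U_t)\big)dt+\vartheta(U_t)\,dW^2_t,\end{aligned}\qquad\quad X=(Y,\ U+\Psi(Y)).\tag{3.7}$$
By Itô's formula, $X$ solves an equation (1.1) in which $\sigma$ and $b(x)+x$ are bounded together with all their derivatives. So $(\mathbf H)$ holds. The Euler scheme is applied to the equation of $X$.

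**THEOREM 3.2.** *The diffusion (3.7) satisfies $p^*=2a$. There exist a smooth function $f$, bounded with bounded derivatives, and a constant $c_*>0$ such that the following holds for the scheme (E) and any weights with sum $1$.*

*(i) If $\beta<1/a$, then*
$$\frac{\bar\mu_n^w(f)-\nu(f)}{H_n(a)}\longrightarrow c_*\,w(a)\quad\text{in }L^1.\tag{3.8}$$

*(ii) Suppose $w(a)\ne0$, and set $\tilde f(x)=f(x)+x_1$. Then for every $\beta>0$,*
$$\lim_{\delta\to0}\ \limsup_{n\to\infty}\ \mathbb P\Big(|\bar\mu_n^w(\tilde f)-\nu(\tilde f)|\le\delta\,N^{-\frac{p^*}{2p^*+2}}\Big)=0.$$

**REMARK 3.2.** For this $f$, the solution of (1.2) equals $|x_2-\Psi(x_1)|^{p^*}/T$ near the support of $\nu$ (Section 6.1). If $2<p^*<3$, it does not have three derivatives, yet Remark 3.1 gives the Central Limit Theorem at rate $N^{-1/3}$.

### 3.3 The optimal rate

**COROLLARY 3.1.** *Let $p>0$ and consider the estimators (2.3) built from the Euler scheme.*

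*(i) Take standard weights of depth $R\ge p/2$ and $\beta=1/p$. Under $(\mathbf H)$ and $(\mathbf{AC}_p)$, the error is $O_{L^2}(N^{-p/(2p+2)})$ for every $f\in\mathcal C^\infty_{\rm pol}$.*

*(ii) Take any weights with sum $1$ and any $\varepsilon>0$. There are a planar diffusion satisfying $(\mathbf H)$ and $(\mathbf{AC}_p)$ and a function $f\in\mathcal C^\infty_{\rm pol}$ such that, for every $\beta>0$,*
$$N^{\frac p{2p+2}+\varepsilon}\,|\bar\mu_n^w(f)-\nu(f)|\longrightarrow\infty\quad\text{in probability}.$$

*Proof.* (i) Since $p<p^*$, we may take $a=p/2$ in (3.5). The sum vanishes, and $H_n(a)\asymp n^{-1/2}\asymp N^{-p/(2p+2)}$.

(ii) The analytic function $w(\cdot)$ equals $1$ at $0$, so its zeros are isolated. Apply Theorem 3.2(ii) with $a$ slightly larger than $p/2$ and $w(a)\neq0$. ∎

**REMARK 3.3.** In particular, the assumption $(\mathbf{AC}_{2R})$ of Remark 3.1 cannot be replaced by $(\mathbf{AC}_p)$ for any $p<2R$. The lower bound concerns the estimators (2.3), in which all levels run up to the same time. It does not cover the multilevel estimators of [18]. We do not treat functionals of the path.

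## 4 Regularity along the noise and weak error

Only $(\mathbf H)$ is assumed in this section.

### 4.1 Some classes of functions

We consider families $(f_\Lambda)$ in $\mathcal C^\infty_{\rm pol}$ indexed by a frequency $\Lambda\in\{1,2,4,\dots\}$. Let $\alpha>0$ depend on $\Lambda$ and possibly on parameters $t,h$. We write $f_\Lambda\prec\alpha$ if, for every $\varepsilon>0$,
$$|f_\Lambda(x)|\le C_\varepsilon(1+|x|)^{C_\varepsilon}\Lambda^\varepsilon\alpha,$$
uniformly in $\Lambda$ and in the parameters. We define three classes.

- $(f_\Lambda)\in\mathcal S_0$ if $D^jf_\Lambda\prec\Lambda^j$ for all $j\ge0$.
- $(f_\Lambda)\in\mathcal S$ if $D^jZ_1\cdots Z_mf_\Lambda\prec\Lambda^j$ for all $j,m\ge0$ and all $Z_1,\dots,Z_m\in\mathcal N$.
- For $s>0$, a function belongs to $\mathcal E^s$ if it equals $\sum_\Lambda\Lambda^{-s}f_\Lambda$ for some $(f_\Lambda)\in\mathcal S$.

The vector spaces $\mathcal E^s$ decrease with $s$ and contain $\mathcal C^\infty_{\rm pol}$. The class $\mathcal S$ is stable under the fields of $\mathcal N$ and under multiplication by $\mathcal C^\infty_{\rm pol}$.

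An arbitrary field $A$ with coefficients in $\mathcal C^\infty_{\rm pol}$ maps $\mathcal S$ into $\Lambda\mathcal S$. Indeed, the identity $ZA=AZ+[Z,A]$ moves $A$ to the left of any word, and each resulting term still contains only one arbitrary field.

### 4.2 Smoothing without a bracket condition

**PROPOSITION 4.2.** *We have $P_T\mathcal S_0\subset\mathcal S$. Moreover $P_t\mathcal S\subset\mathcal S$, uniformly in $t\in[0,T]$.*

Give weight $2$ to the index $0$ and weight $1$ to the indices $1,\dots,q$. This defines the weight $\|I\|$ of a word $I=(i_1,\dots,i_k)$, and likewise the weight of an iterated bracket.

**LEMMA 4.1.** *Let $Z_1,\dots,Z_m\in\mathcal N$ have total weight $\ell$. For all integers $j,L\ge0$, uniformly in $t\in(0,1]$,*
$$D^jZ_1\cdots Z_mP_tf_\Lambda\prec t^{-\ell/2}\Lambda^j+t^L\Lambda^{j+m+1}\qquad\text{if }(f_\Lambda)\in\mathcal S_0,\tag{4.9}$$
$$D^jZ_1\cdots Z_mP_tf_\Lambda\prec\Lambda^j+t^L\Lambda^{j+m}\qquad\text{if }(f_\Lambda)\in\mathcal S.\tag{4.10}$$

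*Proof.* Put $W^0_t=t$ and $V_I=V_{i_1}\cdots V_{i_k}$. Let
$$S_t^I=\int_{0<t_1<\dots<t_k<t}\circ dW_{t_1}^{i_1}\cdots\circ dW_{t_k}^{i_k},$$
so that $\|S_t^I\|_l=O(t^{\|I\|/2})$. We denote by $\mathcal O(t^L)$ a random smooth function of $x$ whose derivatives of every order are $O_{\rm pol}(t^L)$ in every $L^l$.

The Stratonovich-Taylor formula [9, Section 5.6], applied to the flow and its derivatives, gives for every $r$
$$X_t^x=\sum_{\|I\|\le r}S_t^I\,V_I\mathrm{id}(x)+\mathcal O(t^{(r+1)/2}).\tag{4.11}$$

STEP 1: *An estimate on a nilpotent group.* Fix $r\ge\ell+2$. Let $\mathbb A$ be the free associative algebra on $e_0,\dots,e_q$, modulo the words of weight greater than $r$. Let $\mathbb G\subset\mathbb A$ be the Lie group whose Lie algebra is generated by the $e_i$. The process $S_t=\sum_IS_t^Ie_I$ solves $dS=\sum_iSe_i\circ dW^i$. It is the diffusion on $\mathbb G$ with generator $\mathcal H=E_0+\frac12\sum_{i\ge1}E_i^2$, where $E_i$ is the left-invariant field associated with $e_i$.

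Let $z_i\in\mathbb A$ be the bracket expression of $Z_i$, and set $\mathsf R_iF(s)=\partial_\varepsilon F(e^{\varepsilon z_i}s)|_{\varepsilon=0}$. We claim that, for $F\in\mathcal C^\infty_{\rm pol}(\mathbb A)$ and every $l$,
$$|\mathbb E\,\mathsf R_m\cdots\mathsf R_1F(S_1)|\le C_l\sup_s\frac{|F(s)|}{(1+|s|)^l}.\tag{4.12}$$

Let $\tau(s)$ be the coefficient of $e_0$ in $s$. On $\mathbb G$ we have $E_0\tau=1$ and $E_i\tau=0$ for $i\ge1$. By the backward Kolmogorov equation, $u(s)=\mathbb EF(sS_{1-\tau(s)})$ therefore solves $\mathcal Hu=0$ on a fixed bounded neighbourhood of the identity.

The fields $E_0,\dots,E_q$ and their brackets span the tangent space of $\mathbb G$. By Hörmander's theorem [7], every distributional solution of $\mathcal Hu=0$ is smooth. The closed graph theorem then bounds each derivative of a solution at the identity by a constant times its supremum on the neighbourhood. For our $u$, this supremum is bounded by the right-hand side of (4.12).

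Finally, $\tau(e^{\varepsilon_1z_1}\cdots e^{\varepsilon_mz_m})=0$, since no $z_i$ has a component on $e_0$. Hence
$$\partial_{\varepsilon_1}\cdots\partial_{\varepsilon_m}u(e^{\varepsilon_1z_1}\cdots e^{\varepsilon_mz_m})\big|_{\varepsilon=0}=\mathbb E\,\mathsf R_m\cdots\mathsf R_1F(S_1),$$
which proves (4.12).

STEP 2: *Proof of (4.9).* Set $\Xi(x,s)=\sum_{\|I\|\le r}s^IV_I\mathrm{id}(x)$ and $F(x,s)=f_\Lambda(\Xi(x,s))$. By (4.11), replacing $P_tf_\Lambda$ with $\mathbb EF(\cdot,S_t)$ in (4.9) produces an error $\prec t^{(r+1)/2}\Lambda^{j+m+1}$.

Before truncation, $e_I\mapsto V_I$ is an algebra morphism which sends $z_i$ to $Z_i$. So, if $Z_i$ has weight $\ell_i$,
$$(Z_i-\mathsf R_i)\,\Xi=\sum_{r-\ell_i<\|I\|\le r}s^I\,Z_iV_I\mathrm{id}.$$
Operators in $x$ commute with operators in $s$. Therefore
$$Z_1\cdots Z_mF-\mathsf R_m\cdots\mathsf R_1F=\sum_{i=1}^m\mathsf R_m\cdots\mathsf R_{i+1}\,Z_1\cdots Z_{i-1}\,(Z_i-\mathsf R_i)F .$$
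The operator $\mathsf R_i$ lowers the weight of a coordinate $s^I$ by $\ell_i$. Every term on the right thus contains a factor $s^I$ with $\|I\|>r-\ell$, and a derivative of $f_\Lambda$ of order at most $m$. After applying $D^j$ and taking the expectation at $s=S_t$, these terms are $\prec t^{(r-\ell)/2}\Lambda^{j+m}$.

It remains to bound $\mathbb E\,\mathsf R_m\cdots\mathsf R_1D_x^jF(x,S_t)$. Let $\delta_t$ be the automorphism of $\mathbb A$ which multiplies $s^I$ by $t^{\|I\|/2}$. Then $S_t$ has the law of $\delta_tS_1$. Applying (4.12) to $s\mapsto D_x^jF(x,\delta_ts)$ gives the bound $\prec t^{-\ell/2}\Lambda^j$. Taking $r\ge\ell+2L+2$ proves (4.9).

STEP 3: *Proof of (4.10).* Let $J_t=D_xX_t^x$ and $Z\in\mathcal N$. Iterating
$$d\big(J_t^{-1}Z(X_t^x)\big)=\sum_{i=0}^qJ_t^{-1}[V_i,Z](X_t^x)\circ dW_t^i$$
and multiplying by $J_t$, we get
$$J_tZ(x)=Z(X_t^x)-\sum_{1\le\|I\|\le2L}S_t^I\,J_tZ_I(x)+\mathcal O(t^L),\qquad Z_I\in\mathcal N .$$
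Substitute the same identity for each $J_tZ_I(x)$, and repeat. Each substitution gains a factor $\sqrt t$. After $2L$ substitutions we obtain a finite sum
$$J_tZ(x)=\sum_\iota G_t^\iota\,Z_\iota(X_t^x)+\mathcal O(t^L),$$
where $Z_\iota\in\mathcal N$ and the variables $G_t^\iota$ have bounded moments and do not depend on $x$. Thus
$$Z\big[f_\Lambda(X_t^x)\big]=\sum_\iota G_t^\iota\,(Z_\iota f_\Lambda)(X_t^x)+\nabla f_\Lambda(X_t^x)\cdot\mathcal O(t^L).$$
Apply this formula $m$ times, then apply $D^j$ and take expectations. The main terms are $\prec\Lambda^j$ because $(f_\Lambda)\in\mathcal S$. The others are $\prec t^L\Lambda^{j+m}$. ∎

*Proof of Proposition 4.2.* The chain rule gives $P_t\mathcal S_0\subset\mathcal S_0$, uniformly in $t\le T$. Fix $j$, a non-empty word $Z_1\cdots Z_m$ of weight $\ell$, and $\varepsilon>0$. Set $t_0=(1\wedge T)\Lambda^{-\varepsilon/\ell}$ and choose $L\ge(m+1)\ell/\varepsilon$.

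For $t\ge t_0$, write $P_t=P_{t_0}P_{t-t_0}$ and use (4.9). This only requires $(f_\Lambda)\in\mathcal S_0$. For $t<t_0$, use (4.10). In both cases $D^jZ_1\cdots Z_mP_tf_\Lambda\prec\Lambda^{j+\varepsilon}$, and $\varepsilon$ is arbitrary. ∎

### 4.3 Weak error over one period

**PROPOSITION 4.3.** *Let $g\in\mathcal E^s$ and $a>0$, with $2\kappa a<s$. There exist functions $Q_jg\in\mathcal E^{s-2\kappa j}$ such that*
$$\bar P^hg=P_Tg+\sum_{1\le j<a}h^jQ_jg+O_{\rm pol}(h^a).$$

*Proof.* We follow the method of [21], counting only the derivatives which are not along $\mathcal N$.

STEP 1: *One step of the scheme.* Put $y=\exp(hV_0)x$ and $\epsilon=\sqrt h$. A step from $x$ ends at $\Phi(\epsilon,y,G)$, where $G$ is a standard Gaussian vector. For (S), $\Phi=\exp(\epsilon\sum_iG^iV_i)y$. For (E),
$$\Phi=x_\epsilon+\epsilon\sigma(x_\epsilon)G+\epsilon^2b(x_\epsilon),\qquad x_\epsilon=\exp(-\epsilon^2V_0)y .$$
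In both cases $\Phi(0,y,G)=y$, $\Phi(-\epsilon,y,G)=\Phi(\epsilon,y,-G)$, and
$$\partial_\epsilon\Phi=\sum_{i=1}^qG^iV_i(\Phi)+\kappa\,\epsilon\,\eta(\epsilon,y,G),$$
where $\eta$ is smooth, with all derivatives of polynomial growth in $(y,G)$.

By induction on $n$, $\partial_\epsilon^n[u(\Phi)]$ is a finite sum of terms $\epsilon^l\,\tilde\eta(\epsilon,y,G)\,(\mathsf Wu)(\Phi)$. Here $\tilde\eta$ has the same regularity as $\eta$, and $\mathsf W$ is a word in $V_1,\dots,V_q$ and in $j$ coordinate derivatives, with $2j\le n+l$. If $\kappa=0$, then $j=0$. The induction works because each new coordinate derivative comes with a new factor $\epsilon$.

Suppose that $(u_\Lambda)\in\mathcal S$ and $h\Lambda^\kappa\le1$. For $|\epsilon|\le\sqrt h$, the expectation of each such term is $\prec\Lambda^{\kappa n/2}$. Since $\mathbb Eu_\Lambda(\Phi)$ is even in $\epsilon$, Taylor's formula gives
$$\mathbb Eu_\Lambda(\Phi(\sqrt h,y,G))-\sum_{i=0}^nh^i\mathcal L_iu_\Lambda(y)\prec(h\Lambda^\kappa)^{n+1}.\tag{4.13}$$
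The operator $\mathcal L_i$ is a combination, with coefficients in $\mathcal C^\infty_{\rm pol}$, of words containing at most $\kappa i$ coordinate derivatives. For both schemes, $\mathcal L_0=\mathrm{Id}$ and $\mathcal L_1=\frac12\sum_{i\ge1}V_i^2$.

STEP 2: *Correctors.* Put $\mathcal T=\partial_t-V_0$. Let $\mathcal S'$ be the class of families $u_\Lambda(t,x)$ such that $\mathcal T^lu\in\mathcal S$ for every $l\ge0$, uniformly in $t\in[0,T]$. Since $[\mathcal T,Z]=-[V_0,Z]$, the fields of $\mathcal N$ preserve $\mathcal S'$, and an arbitrary field maps it into $\Lambda\mathcal S'$. Hence $\mathcal L_i\mathcal S'\subset\Lambda^{\kappa i}\mathcal S'$. The same commutation and an induction on $l$ give
$$u\in\mathcal S\ \text{ and }\ (\mathcal T-\mathcal L_1)u\in\mathcal S'\quad\Longrightarrow\quad u\in\mathcal S'.\tag{4.14}$$

Write $g=\sum_\Lambda\Lambda^{-s}g_\Lambda$ with $(g_\Lambda)\in\mathcal S$. Omitting the index $\Lambda$, define $u_0(t)=P_tg_\Lambda$ and, for $j\ge1$,
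$$\psi_j=\sum_{i=1}^j\Big(\mathcal L_{i+1}-\frac{\mathcal T^{i+1}}{(i+1)!}\Big)u_{j-i},\qquad u_j(t)=\int_0^tP_{t-t'}\psi_j(t')\,dt' .$$
Then $(\mathcal T-\mathcal L_1)u_j=\psi_j$, with $\psi_0=0$.

We claim that $u_j\in\Lambda^{2\kappa j}\mathcal S'$. If this holds for the smaller indices, then $\psi_j\in\Lambda^{2\kappa j}\mathcal S'$, because $i+1\le2i$. Proposition 4.2 gives $u_j\in\Lambda^{2\kappa j}\mathcal S$, and (4.14) proves the claim.

STEP 3: *Summation.* Fix $n\ge1$ and set $v=\sum_{j<n}h^ju_j$. Suppose first that $h\Lambda^\kappa\le1$, and consider the one-step defect
$$\mathbb E\,v\big(t,\Phi(\sqrt h,y,G)\big)-v\big(t+h,\exp(-hV_0)y\big).$$
Expand the first term by (4.13), and the second by Taylor's formula along $\mathcal T$. For $0\le j<n$, the coefficient of $h^{j+1}$ is $(\mathcal L_1-\mathcal T)u_j+\psi_j=0$. The defect is therefore
$$\prec\sum_{j<n}h^j\Lambda^{2\kappa j}(h\Lambda^\kappa)^{n+1-j}\le n\,h^{n+1}\Lambda^{2\kappa n}.$$
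Since $v(0)=g_\Lambda$, summing over the $T/h$ steps gives
$$\bar P^hg_\Lambda-\sum_{j<n}h^ju_j(T)\prec(h\Lambda^{2\kappa})^n.\tag{4.15}$$
If $h\Lambda^\kappa>1$, or if $n=0$, this bound holds for each term separately.

Take $n=\lceil a\rceil$. Using (4.15) also for $n-1$, we see that its left-hand side is $\prec(h\Lambda^{2\kappa})^{n-1}$. Hence it is $\prec(h\Lambda^{2\kappa})^a$. Multiply by $\Lambda^{-s}$ and sum over $\Lambda$, which is possible because $2\kappa a<s$. This proves the result, with $Q_jg=\sum_\Lambda\Lambda^{-s}u_j(T)$. ∎

## 5 Proof of Theorem 3.1

We use the following result, proved in Section 7.

**PROPOSITION 5.4.** *Assume $(\mathbf H)$ and $p^*>0$. If $f\in\mathcal E^s$ and $0<s'<s\wedge p^*$, then $g=\sum_{k\ge0}P_{kT}(f-\nu(f))$ belongs to $\mathcal E^{s'}$ and solves (1.2).*

STEP 1: *An approximate Poisson equation for the scheme.* Let $f\in\mathcal E^s$ and $2\kappa a<s\wedge p^*$. We claim that there are constants $c_j$ and continuous functions $g_j$ of polynomial growth, with $c_0=\nu(f)$ and $g_0=g$, such that
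$$f=\sum_{0\le j<a}h^j\big(c_j+g_j-\bar P^hg_j\big)+O_{\rm pol}(h^a).\tag{5.16}$$
Choose $s'$ with $2\kappa a<s'<s\wedge p^*$. Propositions 5.4 and 4.3 give
$$f=\nu(f)+g-\bar P^hg+\sum_{1\le j<a}h^jQ_jg+O_{\rm pol}(h^a).$$
This is the claim if $a\le1$. Otherwise $Q_jg\in\mathcal E^{s'-2\kappa j}$ and $2\kappa(a-j)<s'-2\kappa j$. By induction on $\lceil a\rceil$ we may apply the claim to $Q_jg$, with $a-j$ in place of $a$. Collecting the powers of $h$ gives (5.16).

Integrating (5.16) against $\nu_h$ proves (3.6), by Proposition 2.1(i). In turn, (3.6) shows that the $c_j$ do not depend on $a$.

STEP 2: *Summation along the scheme.* Fix $r$, and write $\xi_k=\xi^{(r)}_{kT}$ and $h'_k=h_k/r$. We have
$$(g_j-\bar P^{h'_k}g_j)(\xi_k)=g_j(\xi_k)-g_j(\xi_{k+1})+\Delta_k^j,$$
where $\Delta_k^j=g_j(\xi_{k+1})-\mathbb E[g_j(\xi_{k+1})\mid\mathcal F_{kT}]$ is bounded in $L^2$. Multiply by $(h'_k)^j$ and sum over $k<n$. Since $h'_k$ is nonincreasing, Abel summation shows that the differences $g_j(\xi_k)-g_j(\xi_{k+1})$ contribute $O_{L^2}(1)$. For $j\ge1$, the martingale $\sum_k(h'_k)^j\Delta_k^j$ is $o_{L^2}(\sqrt n)$.

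For $j=0$, Proposition 2.1 gives $g(\xi_{k+1})-g(X_{(k+1)T})\to0$ in $L^2$. By orthogonality of martingale increments, $\sum_{k<n}\Delta_k^0=M_n+o_{L^2}(\sqrt n)$. Inserting these estimates in (5.16) and combining the levels with the weights $w_r$ gives (3.5).

The increments of $M_n$ are stationary, square integrable martingale differences. They are ergodic because $\nu$ is the only invariant distribution of $P_T$. The Central Limit Theorem for such sequences [3] completes the proof. ∎

## 6 Proof of Theorem 3.2

### 6.1 Confluence and choice of the test function

The difference $D$ of two solutions of the equation for $U$ satisfies
$$dD_t=D_t\big((-1+(1-\lambda)\theta_t)\,dt+\theta_t\,dW_t^2\big),$$
where $\theta_t\in[0,1]$ is a difference quotient of $\vartheta$. The drift of $|D|^p$ is
$$-p\,|D|^p\Big[\big(a-\tfrac p2\big)\theta^2+(1-\theta)(1+\lambda\theta)\Big].$$
Since $\lambda>-\frac12$, the bracket is bounded below by a positive constant when $p<2a$. Differences of $Y$ decay like $e^{-t}$, and $(y,u)\mapsto(y,u+\Psi(y))$ is bi-Lipschitz. So $(\mathbf{AC}_p)$ holds for $p<2a$.

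At $u=0$, the derivative of the flow of $U$ is $\exp(W_t^2-at)$. Its moment of order $2a$ equals $1$, so $(\mathbf{AC}_{2a})$ fails by Fatou's lemma. Thus $p^*=2a$. The distribution $\nu$ is carried by the invariant curve $\{u=0\}$.

Let $\mathcal B$ and $(\mathsf P_t)$ be the generator and semigroup of $U$. On $0<|u|<1$ we have $\mathcal B=\frac12u^2\partial_u^2-\lambda u\partial_u$, hence $\mathcal B|u|^{2a}=0$. Take a smooth $\chi$ supported in $[-1,1]$ and equal to $1$ on $[-\frac12,\frac12]$. Set
$$\varphi=\mathcal B\big(\chi|u|^{2a}\big)\in\mathcal C_c^\infty(\mathbb R\setminus\{0\}),\qquad\varphi_t=\mathsf P_t\varphi,\qquad f=-\frac1T\int_0^T\varphi_t\,dt .$$
We regard $f$ as a function of $x$ through $u=x_2-\Psi(x_1)$. The process $U$ never reaches $0$ from $u\neq0$. So Itô's formula shows that $\chi|u|^{2a}/T$ solves (1.2), once we know that $\nu(f)=0$.

The derivatives of $\varphi_t$ are bounded, uniformly in $t\le T$. They all vanish at $0$, because $0$ is a fixed point of the flow and $\varphi$ vanishes near it. In particular $\nu(f)=0$. Also $U_t^u=e^{-t}u+O_{L^l}(1)$ for every $l$, so these derivatives decay faster than any power at infinity. Hence
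$$|\varphi_t^{(j)}(u)|\le C_{j,l}\min(|u|,|u|^{-1})^l\qquad(j,l\ge0,\ t\le T).\tag{6.17}$$
The same bounds hold for $\partial_t^m\varphi_t=\mathsf P_t\mathcal B^m\varphi$.

### 6.2 The scheme near the curve

We treat the level $r=1$. The proof is the same for the steps $h_k/r$, and gives the additional factor $r^{-a}$.

Let $(Y_i,U_i)$ be the Euler scheme at its $i$-th grid time, in the coordinates $(y,u)$. Let $\gamma_i$ be the length of the next step and $\mathbb E_i$ the conditional expectation given the past. The ratios $\gamma_i/\gamma_{i+1}$ are bounded. Finitely many steps play no role, so we assume $\gamma_i\le\frac12$. Set $\varrho_i=(\gamma_i+U_i^2)^{1/2}$.

The stationary solution lies on $\{u=0\}$. So (2.4) gives the first of the bounds
$$\mathbb E\varrho_i^p\le C\gamma_i^{p/2}\quad(0<p<2a),\qquad\mathbb E\varrho_i^l\le C_{l,\varepsilon}\gamma_i^{a-\varepsilon}\quad(l\ge2a,\ \varepsilon>0).\tag{6.18}$$
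The second follows from the first by Hölder's inequality, since all moments of $\varrho_i$ are bounded.

With $\Delta Y=-\gamma_iY_i+\Delta W^1$, the scheme reads
$$\Delta U=\gamma_i\big(-U_i+(1-\lambda)\vartheta(U_i)\big)+\vartheta(U_i)\Delta W^2+\zeta,$$
$$\zeta=\Psi(Y_i)+\Psi'(Y_i)\Delta Y+\tfrac12\gamma_i\Psi''(Y_i)-\Psi(Y_i+\Delta Y).$$
The term $\zeta$ is conditionally independent of $\Delta W^2$. Taylor's formula at orders three and four gives
$$\zeta=-\tfrac12\Psi''(Y_i)\big((\Delta W^1)^2-\gamma_i\big)+O_{L^l}(\gamma_i^{3/2}),\qquad\mathbb E_i\zeta=O(\gamma_i^2).$$
These bounds are uniform in $Y_i$. Indeed, $\Psi$ is a Schwartz function, and $|Y_i|\le2|y|+2|\Delta W^1|$ for every $y$ between $Y_i$ and $Y_{i+1}$. With $\varsigma=\Psi''/\sqrt2$, we obtain
$$\mathbb E_i(\Delta U)^2=\gamma_i\vartheta(U_i)^2+\gamma_i^2\varsigma(Y_i)^2+O(\gamma_i^{3/2}\varrho_i^2),\qquad\mathbb E_i|\Delta U|^l\le C_l\gamma_i^{l/2}\varrho_i^l .\tag{6.19}$$

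**LEMMA 6.2.** *Let $G\in\mathcal C^3(\mathbb R)$ satisfy $|G^{(j)}(u)|\le C(\gamma_i+u^2)^{a-j/2}$ for $j=1,2,3$. Then*
$$\mathbb E_iG(U_{i+1})-G(U_i)=\gamma_i\mathcal BG(U_i)+\tfrac12\gamma_i^2\varsigma(Y_i)^2G''(U_i)+O_{L^1}(\gamma_i^{a+5/4}),$$
*and $\mathbb E|G(U_{i+1})-G(U_i)|^2\le C_\varepsilon\gamma_i^{1+a-\varepsilon}$ for every $\varepsilon>0$.*

*Proof.* Apply Taylor's formula at order two. On $\{|\Delta U|\le\varrho_i/2\}$, the remainder is at most $C\varrho_i^{2a-3}|\Delta U|^3$. By (6.19), the complementary event has probability $O(\gamma_i^l)$ for every $l$. The remainder is bounded in $L^2$ by a fixed power of $\gamma_i^{-1}$, so this event is negligible.

By (6.19) and the bound on $\mathbb E_i\zeta$, all the remaining errors are $O(\gamma_i^{3/2}\varrho_i^{2a})$. The first assertion follows from (6.18). The same argument with the first derivative bounds the second moment by $C\gamma_i\mathbb E\varrho_i^{4a}$, up to a negligible term. ∎

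### 6.3 The bias

Assume $\beta a<1$, and put $\Sigma_n=\sum_{k<n}h_k^a\asymp n^{1-\beta a}$. Sums over $i$ run over the steps contained in $[0,nT]$, so $\sum_i\gamma_i^{1+a}=T\Sigma_n$. For $\varepsilon$ small enough,
$$\sum_i\gamma_i^{a+5/4}=o(\Sigma_n),\qquad\Big(\sum_i\gamma_i^{1+a-\varepsilon}\Big)^{1/2}=o(\Sigma_n).\tag{6.20}$$

STEP 1: *The rescaled scheme.* Put $Z_i=U_i/\sqrt{\gamma_i}$ and
$$\varpi_n=\frac1{T\Sigma_n}\sum_i\gamma_i^{1+a}\,\delta_{(Y_i,Z_i)} .$$
Let $\mathcal G$ be the generator of
$$dY=-Y\,dt+dW^1,\qquad dZ=-\lambda Z\,dt+Z\,dW^2+\varsigma(Y)\,dW^3,\tag{6.21}$$
where $W^3$ is a further independent Brownian motion.

For $\phi\in\mathcal C_c^\infty(\mathbb R^2)$, the estimates of Section 6.2 give
$$\mathbb E_i\,\phi\big(Y_{i+1},U_{i+1}/\sqrt{\gamma_i}\big)-\phi(Y_i,Z_i)=\gamma_i\,\mathcal G\phi(Y_i,Z_i)+o(\gamma_i),$$
uniformly in the state, with conditional variance $O(\gamma_i)$. On a large compact set this is Taylor's formula. From outside it, the probability of reaching the support of $\phi$ in one step is $O(\gamma_i^2)$.

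Multiply by $\gamma_i^a$ and sum. The changes of step contribute $O(1)$, because $|\partial_\gamma(\gamma^a\phi(y,u/\sqrt\gamma))|\le C\gamma^{a-1}$. The martingale part has variance $O(\Sigma_n)$. Hence $\varpi_n(\mathcal G\phi)\to0$ in $L^1$.

By (6.18), $\sup_n\mathbb E\varpi_n(y^2+|z|^p)<\infty$ for $0<p<2a$. So the laws of the $\varpi_n$ are tight, and each limit is concentrated on probabilities which annihilate $\mathcal G\mathcal C_c^\infty$. The coefficients of (6.21) are Lipschitz. By Echeverría's theorem [6, Theorem 4.9.17], such probabilities are invariant for (6.21).

There is only one invariant distribution $\varpi$. Indeed, take two solutions driven by the same noise and put $\mathsf E_t=\exp(W_t^2-at)$. Given $(W^1,W^2)$, the variable $Z_t-Z'_t$ is Gaussian, with mean $\mathsf E_t(Z_0-Z_0')$ and variance at most
$$C|Y_0-Y_0'|^2\int_0^t(\mathsf E_t/\mathsf E_s)^2e^{-2s}\,ds .$$
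Both tend to $0$ almost surely, as does $Y_t-Y'_t$. We conclude that $\varpi_n\to\varpi$ weakly, in probability.

STEP 2: *A regularized Poisson equation.* For $K>0$, set $G_\gamma(u)=\chi(u)(K\gamma+u^2)^a$. Using $2\lambda=2a-1$, we compute
$$\Theta_K(y,z):=\mathcal G(K+z^2)^a=a(K+z^2)^{a-2}\Big[K\varsigma(y)^2+z^2\big((2-2a)K+(2a-1)\varsigma(y)^2\big)\Big].$$
In particular $|\Theta_K|\le C(1+z^2)^{a-1}$. Moreover,
$$\mathcal BG_\gamma(u)+\tfrac12\gamma\varsigma(y)^2G_\gamma''(u)=\varphi(u)+\gamma^a\Theta_K\big(y,u/\sqrt\gamma\big)+O\big(\gamma(\gamma+u^2)^a\big).$$
For $|u|\le\frac12$ this is an exact identity, with $\varphi=0$. For $|u|>\frac12$, the left-hand side is $\varphi+O(\gamma)$, and the term in $\Theta_K$ is absorbed in the error.

The sum $\sum_i\big(G_{\gamma_i}(U_{i+1})-G_{\gamma_i}(U_i)\big)$ is bounded in $L^1$. Indeed, $G_\gamma$ is bounded, and
$$\mathbb E|G_{\gamma_{i-1}}-G_{\gamma_i}|(U_i)\le C(\gamma_{i-1}-\gamma_i)\,\mathbb E\varrho_i^{2a-2}\le C(\gamma_{i-1}-\gamma_i)\gamma_i^{a-1},$$
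which is summable. Lemma 6.2 and (6.20) now give
$$\sum_i\gamma_i\varphi(U_i)+T\Sigma_n\,\varpi_n(\Theta_K)=o_{L^1}(\Sigma_n).$$
Since $2a-2<2a$, the moment bounds of Step 1 give $\varpi_n(\Theta_K)\to\varpi(\Theta_K)$ in $L^1$. Therefore
$$-\frac1{T\Sigma_n}\sum_i\gamma_i\varphi(U_i)\longrightarrow c_*:=\varpi(\Theta_K)\quad\text{in }L^1.\tag{6.22}$$

STEP 3: *Positivity of $c_*$.* The left-hand side of (6.22) does not involve $K$, so neither does $c_*$. The first marginal of $\varpi$ is Gaussian, hence $\varsigma(y)\ne0$ $\varpi$-almost surely.

- If $a<1$, take $K\ge\sup\varsigma^2$. Then $\Theta_K\ge aK\varsigma^2(K+z^2)^{a-2}$, so $c_*>0$.
- If $a=1$, then $\Theta_K=\varsigma^2$, so $c_*>0$.
- If $a>1$, let $K\to0$. Dominated convergence gives $c_*=a(2a-1)\,\varpi(\varsigma^2|z|^{2a-2})$. This is positive, because $Z\equiv0$ does not solve (6.21).

STEP 4: *Passing to the sampling times.* By (6.17), Lemma 6.2 applies to $G=\varphi_t$, and its term in $G''$ is negligible by (6.18). Since $\partial_t\varphi_t=\mathcal B\varphi_t$, we get
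$$\mathbb E_i\,\varphi_t(U_{i+1})=\varphi_{t+\gamma_i}(U_i)+O_{L^1}(\gamma_i^{a+5/4}).$$
Let $A_k$ be the sum of $\gamma_i\varphi(U_i)$ over the steps of $[kT,(k+1)T]$. Iterating the last identity and comparing a Riemann sum with its integral, we obtain
$$\mathbb E[A_k\mid\mathcal F_{kT}]=-Tf(\xi_{kT})+O_{L^1}(h_k^{a+1/4}).$$
Also $\mathbb EA_k^2\le Ch_k^{a-\varepsilon}$, by (6.17) and (6.18). In view of (6.20),
$$\sum_{k<n}\big(A_k+Tf(\xi_{kT})\big)=o_{L^1}(\Sigma_n).$$
Together with (6.22), this gives $\Sigma_n^{-1}\sum_{k<n}f(\xi_{kT})\to c_*$ in $L^1$. Combining the levels proves (3.8).

### 6.4 Proof of (ii)

The first coordinate of $\xi^{(r)}$ is the Euler scheme of an Ornstein-Uhlenbeck process. For that process $p^*=\infty$, and the distributions $\nu_h$ are centered. Theorem 3.1 therefore shows that $\sqrt n\,\bar\mu_n^w(x_1)$ has a centered, non-degenerate Gaussian limit for every $\beta>0$. Recall that $p^*/(2p^*+2)=a/(2a+1)$ and $N\asymp n^{1+\beta}$.

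If $\beta a<\frac12$, then (3.8) shows that the error for $\tilde f$ is equivalent in probability to $c_*w(a)H_n(a)$. This is of order $n^{-\beta a}$, which is much larger than $N^{-a/(2a+1)}$.

If $\beta a\ge\frac12$, then $\sqrt n\,\bar\mu_n^w(f)$ converges in probability to a constant. This follows from (3.8) when $\beta a<1$, and from $\mathbb E|f(\xi^{(r)}_{kT})|\le Ch_k^{a-\varepsilon}$ when $\beta a\ge1$. So $\sqrt n$ times the error for $\tilde f$ has a non-degenerate Gaussian limit. Since $n^{-1/2}\ge cN^{-a/(2a+1)}$ in this range, the assertion follows. ∎

## 7 Confluence and the Poisson equation

We prove Proposition 5.4. Let $s=m+\theta$, with $m\ge0$ an integer and $0<\theta<1$. Denote by $\mathcal C^s$ the space of $\mathcal C^m$ functions whose derivatives up to order $m$ have polynomial growth and which satisfy
$$|D^mf(x)-D^mf(y)|\le C(1+|x|+|y|)^C|x-y|^\theta .$$

**LEMMA 7.3.** *Assume $(\mathbf H)$. If $s<p^*$ is not an integer and $f\in\mathcal C^s$, then $\sum_nP_{nT}(f-\nu(f))$ converges and belongs to $\mathcal C^s$.*

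*Proof.* Choose $p\in(s,p^*)$ and write $X_n^x$ for $X_{nT}^x$. Since $\theta<p$, Hölder's inequality and $(\mathbf{AC}_p)$ give
$$|P_{nT}f(x)-P_{nT}f(y)|\le Ce^{-cn}(1+|x|+|y|)^C|x-y|^\theta .$$
Integrating against $\nu(dy)$ proves convergence. This settles the case $m=0$.

Let $m\ge1$. We claim that, for $1\le j\le m$,
$$\|D^jX_n^x\|_{p/j}\le Ce^{-cn},\qquad\|D^jX_n^x-D^jX_n^y\|_{p/(j+\theta)}\le Ce^{-cn}|x-y|^\theta .\tag{7.23}$$
All these exponents are at least $1$.

Write $X_{n+1}^x=F_{n+1}(X_n^x)$, where the $F_n$ are independent copies of the flow over one period. For $l\ge1$, in every $L^k$, the derivative $D^lF_n(x)$ is bounded and $\theta$-Hölder continuous in $x$. By Fatou's lemma and $(\mathbf{AC}_p)$, $\sup_x\|DX_n^x\|_p\le Ce^{-cn}$.

Consider a recursion $\mathsf Y_{n+1}=DF_{n+1}(X_n^x)\mathsf Y_n+B_n$, where $B_n$ is $\mathcal F_{(n+1)T}$-measurable. Variation of constants and the Markov property give, for $1\le p'\le p$,
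$$\|\mathsf Y_n\|_{p'}\le Ce^{-cn}\|\mathsf Y_0\|_{p'}+C\sum_{i<n}e^{-c(n-i)}\|B_i\|_{p'}.\tag{7.24}$$

The sequence $D^jX_n^x$ satisfies such a recursion, in which $B_n$ is a sum of terms
$$D^lF_{n+1}(X_n^x)\big(D^{j_1}X_n^x,\dots,D^{j_l}X_n^x\big),\qquad l\ge2,\quad j_1+\dots+j_l=j .$$
Conditioning, Hölder's inequality and induction on $j$ give $\|B_n\|_{p/j}\le Ce^{-cn}$. By (7.24), the first bound in (7.23) follows, after decreasing $c$.

The difference $D^jX_n^x-D^jX_n^y$ satisfies a recursion of the same form and starts from $0$. Its source terms are products of total order $j$. In each of them, one factor is replaced either by a difference $D^{j'}X_n^x-D^{j'}X_n^y$ with $j'<j$, or by $D^lF_{n+1}(X_n^x)-D^lF_{n+1}(X_n^y)$ with $l\ge1$. The latter has conditional norms at most $C|X_n^x-X_n^y|^\theta$, and this quantity is at most $Ce^{-cn}|x-y|^\theta$ in $L^{p/\theta}$. Hölder's inequality, induction and (7.24) give the second bound.

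Finally, $D^jP_{nT}f(x)$ is a sum of terms
$$\mathbb E\,D^lf(X_n^x)\big(D^{j_1}X_n^x,\dots,D^{j_l}X_n^x\big),\qquad j_1+\dots+j_l=j .$$
Because $(m+\theta)/p<1$, Hölder's inequality leaves room for the polynomial weights. By (7.23), these derivatives and their weighted $\theta$-Hölder seminorms decay exponentially in $n$. ∎

*Proof of Proposition 5.4.* After increasing $s'$, we may assume that $s'=m+\theta$ is not an integer. The inequality $\min(\Lambda^m,\Lambda^{m+1}|x-y|)\le\Lambda^{s'}|x-y|^\theta$ shows that $\mathcal E^s\subset\mathcal C^{s'}$. By Lemma 7.3, $g$ belongs to $\mathcal C^{s'}$, and it solves (1.2).

Take $\omega\in\mathcal C_c^\infty(\mathbb R^d)$ with integral $1$ and vanishing moments of orders $1,\dots,m$. Put $\omega_\Lambda=\Lambda^d\omega(\Lambda\,\cdot)$, and
$$g_1=\omega*g,\qquad g_\Lambda=\Lambda^{s'}(\omega_\Lambda-\omega_{\Lambda/2})*g\quad(\Lambda\ge2).$$
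Then $g=\sum_\Lambda\Lambda^{-s'}g_\Lambda$. Subtracting the Taylor polynomial of $g$ of degree $m$ inside the convolutions shows that $(g_\Lambda)\in\mathcal S_0$. By Proposition 4.2, $(P_Tg_\Lambda)\in\mathcal S$, so $P_Tg\in\mathcal E^{s'}$. Hence $g=f-\nu(f)+P_Tg$ belongs to $\mathcal E^{s'}$. ∎
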